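# Token Sample Complexity of Attention with Optimally Chosen Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention computed on $n$ independent tokens approaches its infinite-token limit at a rate $n^{-\beta}$, and $\beta$ deteriorates as the attention horizon $H$ grows. We determine how much of this slowdown can be removed by choosing the tokens well. For a Gaussian token distribution and an injective value matrix, the smallest $L^p$ error of any $n$ tokens is $n^{-\tau\operatorname{artanh}\tau+o(1)}$ in every fixed dimension, where $\tau=(1+pH^2)^{-1/2}$. We identify this error up to powers of $\ln n$, with a second-order term given by the first zero of the Airy function. Independent sampling already achieves the exponent $\min\{1/2,\tau^2\}$, so at large horizons no choice of tokens does much better. For generic heads, we find the exact exponent of selection based on keys, and it exceeds that of independent sampling by less than 5%. Over all sub-Gaussian distributions, the optimal exponent is $1-pH^2$ for $pH^2\le1/2$ and $1/(4pH^2)$ beyond. In the second regime, independent sampling attains it.

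## 1. Introduction

Long contexts are expensive, and a common remedy is to let attention see only some of the tokens. Bohbot, Letrouit, Peyré and Vialard (2025) measure the resulting loss by the *token sample complexity*: how fast attention on $n$ tokens converges to attention on the whole token distribution. They show that the rate is governed by the attention horizon $H$, the norm of the query–key matrix in the geometry of the data. For moments of the output, they obtain the exponent $1/(2(1+32H^2))$ for sub-Gaussian tokens, and $1/(2(1+H^2))$ for the Gaussian mean. Yang (2026) has since proved that the sharp Gaussian exponent for pooled Lipschitz statistics is $\min\{1/2,1/(1+H^2)\}$.

These results concern independent tokens, so they do not say whether the slowdown comes from sampling or from attention itself. Bohbot et al. observe it also under window-based sampling, for which they have no theory. Yet one might expect large gains from a careful choice: the integrands in attention are entire functions, and weighted quadrature rules integrate them faster than any power of $n$.

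We therefore drop every assumption on how the tokens are produced. They may be dependent, selected from a longer context, or synthetic and optimized with full knowledge of the distribution. A polynomial barrier remains, for the following reason. Accurate attention forces the context to put a positive but very small mass far in the tail, and $n$ tokens cannot carry a positive mass below $1/n$.

Our contributions are the following.

- In Section 4.1, we determine the smallest error of any $n$ tokens for Gaussian data, up to logarithmic factors (Theorem 4.1).
- In Section 4.3, we find the exact exponent when tokens are selected from their keys (Theorem 4.4). The parametric rate is lost at the same horizon as for independent sampling.
- In Section 5, we find the exact exponent over the sub-Gaussian class (Theorem 5.1). We then transfer the lower bounds to self-attention, where the chosen tokens also act as queries (Corollary 5.2).

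## 2. Background and related work

**Independent tokens.** Bohbot et al. (2025) and Boursier and Boyer (2025) prove upper bounds for sub-Gaussian contexts. Both use the fact that attention on a Gaussian distribution is linear (Castin et al., 2025).

**Coresets and cache eviction.** Liberty et al. (2026), Cohen (2026) and Chen et al. (2026) bound the size of attention coresets for worst-case caches with bounded scores. Haverbeck et al. (2026) study compression error averaged over queries, and Shi and Gu (2026) measure the limits of token selection in trained models. In our setting the dimension is fixed and the scores are unbounded. Our Gaussian lower bounds hold for one fixed distribution.

**Quadrature.** Several ideas in our proofs come from numerical integration. Bernstein (1937) bounded the size of exact equal-weight rules by comparison with the extreme node of the Gauss rule. Kane (2015) constructed equal-weight rules by a topological argument along paths, and Lemma B.3 is a variant of that argument. Rescaled Gauss–Hermite rules were used for Gaussian kernels by Karvonen and Särkkä (2019) and Karvonen et al. (2021). Moment matching is a standard tool for approximating Gaussian mixtures (Ghosal and van der Vaart, 2001; Ma et al., 2024). Here the weights are equal, the rule is only approximate, and the error is that of a ratio, which saturates at large queries.

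**Relation to Yang (2026).** This is the closest work. For independent Gaussian tokens, Yang proves that the exponent $\min\{1/2,(1+pH^2)^{-1}\}$ is sharp for pooled Lipschitz statistics ($p=1$). He also proves it for the typical root mean squared error of a head whose values are independent of its scores ($p=2$). Those lower bounds use the randomness of the keys. Ours hold for every configuration of keys and are matched by new upper bounds.

## 3. Mathematical preliminaries

### 3.1 Attention on an arbitrary context

We work in whitened coordinates. A distribution $\nu$ on $\mathbb R^d$ is called *sub-Gaussian* if $\int e^{\langle t,y\rangle}d\nu(y)\le e^{\|t\|^2/2}$ for all $t$. The standard Gaussian is denoted $\gamma$ in every dimension. A general parameter matrix $\Sigma\succ0$ is handled by replacing the query–key matrix $A$ with $\Sigma^{1/2}A\Sigma^{1/2}$ and the value matrix $V$ with $V\Sigma^{1/2}$. The horizon is then $H=\|A\|_2$, which we assume positive.

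**Definition 3.1 (Attention map).** For a probability measure $\mu$, let
$$M_\mu(t)=\int e^{\langle t,y\rangle}d\mu(y),\qquad \Lambda_\mu=\ln M_\mu,\qquad f_\mu(x)=V\nabla\Lambda_\mu(Ax).$$
For $\mu=\frac1n\sum_j\delta_{y_j}$, the map $f_\mu$ is softmax attention on the tokens $y_1,\dots,y_n$.

**Definition 3.2 (Error of a context).** Let $\mathcal P_n$ be the set of all measures $\frac1n\sum_{j=1}^n\delta_{y_j}$, with repetitions allowed. For $1\le p<\infty$, let
$$\mathcal E_p(\mu)=\big(\mathbb E_{X\sim\nu}\|f_\mu(X)-f_\nu(X)\|^p\big)^{1/p}.$$

Thus $\mathcal E_2^2$ is the mean squared error studied by Bohbot et al. The scores depend on a token $y$ only through its projection $\Pi y$ on $\mathcal K=\operatorname{Im}A$, which we call its *key*.

**Notation.** Throughout,
$$\sigma^2=pH^2,\qquad \tau=(1+\sigma^2)^{-1/2},\qquad\theta=\operatorname{artanh}\tau,\qquad\beta_\star=\tau\theta .$$
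Constants $c,C>0$ may change from line to line and depend on $d,p,A,V$. We write $a\lesssim b$ if $a\le(\ln n)^Cb$ for large $n$, and $a\approx b$ if $a\lesssim b\lesssim a$.

### 3.2 The independent baseline

**Proposition 3.3 (Independent tokens).** Let $\nu_n$ be the empirical measure of $n$ independent tokens from $\nu$, and fix $\delta>0$. With probability at least $1-\delta$, we have $\mathcal E_p(\nu_n)\lesssim n^{-\beta}$, where $\beta=\min\{1/2,\tau^2\}$ if $\nu=\gamma$, and $\beta=\min\{1/2,1/(4\sigma^2)\}$ for every sub-Gaussian $\nu$.

We use this only for comparison. The Gaussian exponent is the one found by Yang, and Appendix C.1 gives a short proof for our error criterion.

## 4. Optimal contexts for Gaussian tokens

### 4.1 Optimal convergence rate

Let $-\mathfrak a=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 4.1 (Best possible context).** Let $\nu=\gamma$ and let $V$ be injective. For every $d\ge1$, $H>0$ and $1\le p<\infty$,
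$$\inf_{\mu\in\mathcal P_n}\mathcal E_p(\mu)\ \approx\ n^{-\tau\operatorname{artanh}\tau}\,\exp\!\Big(-\mathfrak a\,\theta\,(4\tau\ln n)^{1/3}\Big).$$

The rate depends on $A$ only through the horizon. Since
$$\beta_\star=\tau^2+\tau^4/3+\tau^6/5+\cdots,$$
optimal tokens improve the independent exponent by a factor of only $1+O(H^{-2})$ at large horizons. No context reaches the parametric rate once $pH^2$ exceeds $1.382\ldots$. At small horizons the gain is unbounded, since $\beta_\star\to\infty$ as $H\to0$.

**Remark 4.2 (Scope).** The lower bound is deterministic. It holds for every realization of a Markovian, windowed, stratified or learned context, provided the context is independent of the query. It does not cover query-dependent retrieval such as top-$k$ attention.

**Remark 4.3 (The role of equal weights).** Our optimal contexts have only $O((\ln n)^{d+1})$ distinct tokens. If multiplicities are stored as additive biases on the scores, as in Bolya et al. (2023), polylogarithmically many tokens give the same error.

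### 4.2 Sketch of proof of Theorem 4.1

**Step 1: Diagonalization.** Multiply the softmax denominator by a Gaussian weight adapted to the queries. Mehler's formula shows that the result records the moments of a tilted and rescaled copy of $\mu$, with degree $j$ damped by $e^{-j\theta}$. An error of order $e^{-2m\theta}$ therefore corresponds to matching Gaussian moments up to degree $2m$.

**Step 2: Obstruction.** Let $\xi_m$ be the largest zero of the $m$-th Hermite polynomial, and let $R_m=\xi_m/\sqrt\tau$. One test polynomial shows that the context has positive mass in a region beyond $R_m$. A second shows that this mass is at most about $e^{-R_m^2/2}$. Hence $n\gtrsim e^{R_m^2/2}$.

**Step 3: Construction.** Conversely, these moments are matched by a positive measure on a slightly larger ball, with mass about $e^{-R_m^2/2}$ or more at suitable interpolation points. Brouwer's theorem turns it into an equal-weight context with the same moments. The asymptotics of $\xi_m$ then give the rate. See Appendices B.2–B.4 for the full proof.

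### 4.3 Selection based on keys

Some condition on $V$ is necessary in Theorem 4.1. For $A=\operatorname{diag}(H,0)$ and $V=(1,1)$, the two tokens $\pm(\epsilon,\epsilon^{-1}-\epsilon)$ give the output $\tanh(\epsilon Hx_1)/\epsilon$, which tends to $f_\gamma(x)=Hx_1$ as $\epsilon\to0$. This example relies on choosing extreme values. For low-rank heads, we therefore consider selection rules that see only the keys.

If such a rule picks $n$ distinct tokens from an independent Gaussian pool, the components orthogonal to $\mathcal K$ remain independent standard Gaussians $Z_j$ in $\mathcal K^\perp$. We allow arbitrary keys $y_1,\dots,y_n\in\mathcal K$ and set
$$\mathcal R_p(y_1,\dots,y_n)=\Big(\mathbb E_Z\,\mathcal E_p\big(\tfrac1n\textstyle\sum_j\delta_{y_j+Z_j}\big)^p\Big)^{1/p}.$$

**Theorem 4.4 (Best possible keys).** Let $\nu=\gamma$. Assume that $V$ is injective on $\mathcal K$ and nonzero on $\mathcal K^\perp$. Then
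$$\inf_{y_1,\dots,y_n\in\mathcal K}\mathcal R_p=n^{-\beta_{\rm key}+o(1)},\qquad \beta_{\rm key}=\frac{\beta_\star}{2\beta_\star+(1-2\tau^2)_+}.$$
If $pH^2\le1$, then $\beta_{\rm key}=1/2$. If $pH^2>1$, then $\tau^2<\beta_{\rm key}<\min\{1/2,\,1.05\,\tau^2\}$.

The assumption holds for generic query, key and value matrices of a common head dimension smaller than $d$. The exponent balances two errors: distant keys are needed to match many moments, but each of them carries value noise that is barely averaged. See Appendix B.5 for the proof.

## 5. Optimal contexts for sub-Gaussian tokens

### 5.1 Worst-case convergence rate

**Theorem 5.1 (Sub-Gaussian class).** Let $d\ge2$ and $V=I$. Taking the supremum over sub-Gaussian $\nu$ and $\|A\|_2\le H$,
$$\sup_{\nu,A}\ \inf_{\mu\in\mathcal P_n}\mathcal E_p(\mu)\approx n^{-\beta_{\rm sub}},\qquad 
\beta_{\rm sub}=\begin{cases}1-pH^2,&pH^2\le1/2,\\ 1/(4pH^2),&pH^2\ge1/2.\end{cases}$$
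The constants depend only on $d,p,H$.

By Proposition 3.3, independent sampling is therefore optimal over this class, up to logarithms, whenever $pH^2\ge1/2$.

**Sketch of proof.** For the upper bound, we match moments with polylogarithmically many atoms and round their weights. For the lower bound, we give $\nu$ an atom of mass $1/(2n)$ at distance $\sqrt{2\ln n}$. An accurate context must place a token very near this atom, and one token is twice too heavy. See Appendix B.6.

### 5.2 Moments in self-attention

In self-attention, the tokens also serve as queries. A single pooled moment can then be matched for trivial reasons: every symmetric context has mean output zero. We therefore test all Lipschitz moments of the input–output pair, which is what a residual block has access to:
$$\mathcal W(\mu)=\sup_{\operatorname{Lip}(\phi)\le1}\Big|\int\phi(x,f_\mu(x))\,d\mu(x)-\int\phi(x,f_\nu(x))\,d\nu(x)\Big|.$$

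**Corollary 5.2.** The lower bounds of Theorems 4.1 and 5.1 for $p=1$ remain true with $\mathcal W$ in place of $\mathcal E_1$.

The proof is in Appendix C.2. We do not claim matching upper bounds for $\mathcal W$.

## 6. Numerical values

The table evaluates the exponents for $p=1$. The rows from earlier work concern pooled moments. No experiments were run.

| | $H=0.5$ | $H=1$ | $H=2$ | $H=4$ |
|---|---|---|---|---|
| Gaussian, Bohbot et al. | 0.400 | 0.250 | 0.100 | 0.0294 |
| Gaussian, independent tokens (Yang) | 0.500 | 0.500 | 0.200 | 0.0588 |
| Gaussian, best keys (Theorem 4.4) | 0.500 | 0.500 | 0.209 | 0.0599 |
| Gaussian, best tokens (Theorem 4.1) | 1.291 | 0.623 | 0.215 | 0.0600 |
| Sub-Gaussian, Bohbot et al. | 0.056 | 0.015 | 0.004 | 0.0010 |
| Sub-Gaussian, best tokens (Theorem 5.1) | 0.750 | 0.250 | 0.063 | 0.0156 |

## 7. Conclusion

We determined the optimal token sample complexity of attention in three settings. In each of them the exponent decays like $H^{-2}$, and independent sampling already has the optimal leading constant as $H\to\infty$. The results are asymptotic, and the logarithmic factors depend on the dimension. Growing dimension, query-dependent retrieval and an efficient construction of the optimal contexts remain open.

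## References

- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Bernstein, S. N. (1937). On quadrature formulas with positive coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 1.
- Bohbot, L., Letrouit, C., Peyré, G. and Vialard, F.-X. (2025). Token sample complexity of attention. arXiv:2512.10656.
- Bolya, D. et al. (2023). Token merging: your ViT but faster. *ICLR*.
- Boursier, E. and Boyer, C. (2025). Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
- Castin, V., Ablin, P., Carrillo, J. A. and Peyré, G. (2025). A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.
- Chen, J. Y. et al. (2026). Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.
- Cohen, O. I. (2026). Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327.
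- DLMF. *NIST Digital Library of Mathematical Functions*.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Haverbeck, L. et al. (2026). The risk of KV cache compression. arXiv:2607.01520.
- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12.
- Kane, D. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367.
- Karvonen, T., Oates, C. J. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. arXiv:2004.12654.
- Karvonen, T. and Särkkä, S. (2019). Gaussian kernel quadrature at scaled Gauss–Hermite nodes. arXiv:1803.09532.
- Liberty, E., Andoni, A. and Kleiner, E. (2026). Nearly optimal attention coresets. arXiv:2605.05602.
- Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
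- Shi, J. and Gu, J. (2026). Trust the mass: forced weights in KV-cache eviction. arXiv:2608.25230.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Yang, N. (2026). Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

## A. Tools from orthogonal polynomials

Let $h_j$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$, and let $\xi_m$ be the largest zero of $h_m$. The functions $\psi_j(z)=\pi^{-1/4}h_j(\sqrt2z)e^{-z^2/2}$ are orthonormal in $L^2(\mathbb R)$. We use five classical facts.

**(H1)** We have $|h_j(s)|\le e^{s^2/4}$ (Indritz, 1961). Hence $|\psi_j|\le1$, and every polynomial $q$ of degree at most $m$ satisfies $q(s)^2\le(m+1)e^{s^2/2}\int q^2d\gamma$. The recurrence relations and Cauchy–Schwarz also give $\|\psi_j'\|_\infty+\|\psi_j\|_{L^1}\le C\sqrt{j+1}$.

**(H2)** The Gauss rule at the zeros of $h_{m+1}$ has positive weights and is exact up to degree $2m+1$. Hence $\int s^{2l}q^2d\gamma\le\xi_{m+1}^{2l}\int q^2d\gamma$ whenever $l+\deg q\le m$.

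**(H3)** By DLMF §18.16(v),
$$\xi_m^2=4m+2-4\mathfrak a\,m^{1/3}+O(m^{-1/3}).$$
In particular, $\xi_{m+1}^2-\xi_m^2\to4$.

**(H4)** A polynomial $q$ of even degree at most $2m$ that is nonnegative on $[-\xi,\xi]$ can be written $q_1^2+(\xi^2-s^2)q_2^2$, with $\deg q_1\le m$ and $\deg q_2\le m-1$ (Szegő, Theorem 1.21.1). For any $q$ of degree at most $2m$, Markov's inequality gives $\max|q'|\le4m^2\xi^{-1}\max|q|$ on this interval.

**(H5)** For $0<r<1$, Mehler's formula (DLMF §18.18) reads
$$\sum_jr^j\psi_j(a)\psi_j(b)=\frac1{\sqrt{\pi(1-r^2)}}\exp\Big(\frac{4rab-(1+r^2)(a^2+b^2)}{2(1-r^2)}\Big).$$

**Lemma A.1 (Christoffel sum).** The even polynomial $S_m=\sum_{j\le m}h_j^2$ is nondecreasing on $[\xi_m,\infty)$, and $S_m(s)\ge e^{s^2/2}/(2m+2)$ for $s^2\le4m$.

*Proof.* The zeros of $h_0,\dots,h_m$ are real and at most $\xi_m$, which gives the monotonicity.

For the lower bound we use Sonin's argument. Put $\varphi=h_me^{-s^2/4}$ and $U=m+\frac12-\frac{s^2}4$, so that $\varphi''=-U\varphi$. The Christoffel–Darboux formula gives $S_m=(m+1)h_m^2-sh_mh_m'+h_m'^2$, that is,
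$$e^{-s^2/2}S_m=\varphi'^2+(U+\tfrac12)\varphi^2\ge UF,\qquad F=\varphi^2+\varphi'^2/U.$$
On $[0,2\sqrt m]$ we have $U\ge\frac12$ and $F'=-U'\varphi'^2/U^2\ge0$. For even $m$, $F(0)=\binom m{m/2}2^{-m}\ge\frac1{m+1}$. For odd $m$, $F(0)=mh_{m-1}(0)^2/(m+\frac12)\ge\frac1{m+1}$. ∎

**The weighted denominator.** For a measure $\mu$ on $\mathbb R^k$, define
$$G_y(t)=\exp\Big(\langle t,y\rangle-\frac{\|t\|^2}{2(1-\tau^2)}\Big),\qquad g_\mu(t)=\int G_y(t)\,d\mu(y).$$
Since $1/(1-\tau^2)=1+\sigma^{-2}$, we have $g_\gamma(t)=e^{-\|t\|^2/2\sigma^2}$. Completing the square gives
$$\ln G_y(t)=\frac{(1-\tau^2)\|y\|^2}2-\frac{\|t-(1-\tau^2)y\|^2}{2(1-\tau^2)}.\tag{1}$$

**Lemma A.2 (Diagonalization).** Let $\mu$ be finitely supported or equal to $\gamma$. For $j\in\mathbb N^k$, let $\psi_j$ be the tensor product of Hermite functions, and put $c_j(\mu)=\int\psi_j(\sqrt\tau y)e^{\|y\|^2/2}d\mu(y)$. With $\kappa=\sqrt{\tau/(1-\tau^2)}$,
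$$g_\mu(t)=\big(\pi(1-e^{-2\theta})\big)^{k/2}\sum_je^{-|j|\theta}c_j(\mu)\,\psi_j(\kappa t).\tag{2}$$

*Proof.* Take $r=e^{-\theta}$, so that $\frac{1+r^2}{1-r^2}=\frac1\tau$ and $\frac{2r}{1-r^2}=\frac{\sqrt{1-\tau^2}}\tau$. For $a=\kappa t$ and $b=\sqrt\tau y$, the exponential in (H5) equals $G_y(t)e^{-y^2/2}$. Take products over coordinates and integrate against $e^{\|y\|^2/2}d\mu$. The bounds in (H1) justify exchanging the sum and the integral. ∎

## B. Proofs

Let $T=AX$ with $X\sim\nu$, and let $R_m=\xi_m/\sqrt\tau$. The *key error*
$$\mathcal D_p(\mu)=\big(\mathbb E\|\Pi(\nabla\Lambda_\mu-\nabla\Lambda_\nu)(T)\|^p\big)^{1/p}$$
depends only on the keys of $\mu$. If $V$ is injective, then $\mathcal E_p\ge c\,\mathcal D_p$.

When $\nu=\gamma$, we identify $\mathcal K$ with $\mathbb R^k$ so that $T=(T_1,T')$ has independent nondegenerate Gaussian coordinates and $T_1\sim\mathcal N(0,H^2)$.

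### B.1 Technical lemmas

**Lemma B.1 (From the denominator to attention).** Let $\nu$ be sub-Gaussian and $0<\eta\le e^{-4}$. Then
$$\mathbb E\Big[(1+\|T\|)^{2p}\min\big\{1,\eta e^{\|T\|^2/2\sigma^2}\big\}^p\Big]\le C\eta^p(\ln1/\eta)^C.\tag{3}$$
Let $\mu$ be a probability measure on the ball $B_L$, and put $\Delta=(|M_\mu-M_\nu|+\|\nabla M_\mu-\nabla M_\nu\|)/M_\nu$. If
$$\min\{1,\Delta(t)\}\le(1+\|t\|)\,\eta\, e^{\|t\|^2/2\sigma^2}\quad\text{for all }t\in\mathcal K,$$
then $\mathcal E_p(\mu)+\mathcal D_p(\mu)\le C(1+L)\,\eta\,(\ln1/\eta)^C$.

*Proof.* Averaging the sub-Gaussian inequality over $t\sim\mathcal N(0,(1-\delta)I)$ gives
$$\mathbb E\,e^{(1-\delta)\|X\|^2/2}\le\delta^{-d/2}.\tag{4}$$
Take $\delta=1/\ln(1/\eta)$. We have $\min\{1,z\}\le z^{1-2\delta}$, $p\|T\|^2/\sigma^2\le\|X\|^2$ and $(1+\|T\|)^{2p}\le C\delta^{-p}e^{\delta\|X\|^2/2}$. Together with (4), these give (3).

Next, $\|\nabla\Lambda_\mu\|\le L$. Convexity and $0\le\Lambda_\nu\le\|t\|^2/2$ give $\|\nabla\Lambda_\nu(t)\|\le2\|t\|$. Moreover,
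$$\nabla\Lambda_\mu-\nabla\Lambda_\nu=\frac{\nabla M_\mu-\nabla M_\nu-(M_\mu-M_\nu)\nabla\Lambda_\mu}{M_\nu}.$$
The left side thus has norm at most $(2+L)(1+\|t\|)\min\{1,\Delta(t)\}$. Apply (3). ∎

**Lemma B.2 (Reduction to one dimension).**

(a) If $\phi\in C^1(\mathbb R)$, $\phi(0)=0$ and $T_1\sim\mathcal N(0,H^2)$, then $|\phi(t)|\le C\|\phi'(T_1)\|_{L^p}\,e^{t^2/2\sigma^2}$.

(b) Let $\nu=\gamma$ and $n\ge3$. Let $\mu\in\mathcal P_n$ have tokens $y_j=(y_{j1},y_j')\in\mathbb R^k$, and assume $\mathcal D_p(\mu)\le1$. For $\|t'\|\le1/\ln n$, let $\mu_{t'}=\sum_j\omega_j\delta_{y_{j1}}$ be the probability measure with $\omega_j\propto e^{\langle t',y_j'\rangle}$. Then
$$\omega_j\ge c/n\qquad\text{and}\qquad\Lambda_{\mu_{t'}}'(s)=\partial_1\Lambda_\mu(s,t').$$
For any measurable $F\ge0$, some such $t'$ satisfies $\mathbb EF(T_1,t')\lesssim\mathbb EF(T)$.

*Proof.* (a) Apply Hölder's inequality to $\int_0^t(\phi'(s)e^{-s^2/2\sigma^2})\,e^{s^2/2\sigma^2}ds$. Use $p/\sigma^2=1/H^2$ for the first factor and $s^2\le t^2-(t-s)^2$ for the second.

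(b) By convexity, $\langle t,y_j\rangle-\ln n\le\Lambda_\mu(t)\le\langle t,\nabla\Lambda_\mu(t)\rangle$. Since $\|\nabla\Lambda_\nu\|\le2$ on the unit ball, it follows that
$$\langle t,y_j\rangle_+(1-\|t\|)_+\le\ln n+2+\|\Pi(\nabla\Lambda_\mu-\nabla\Lambda_\nu)(t)\|,\qquad t\in\mathcal K.\tag{5}$$
At $t=T$, the left side has expectation at least $c\|y_j\|$. Hence $\|y_j\|\le C\ln n$, which gives $\omega_j\ge c/n$. The derivative formula is immediate. The last claim holds because $T'$ is independent of $T_1$ and $\mathbb P(\|T'\|\le1/\ln n)\ge c(\ln n)^{1-k}$. ∎

Let $W'$ be a space of continuous functions on a closed ball, of dimension $N+1$ and containing the constants. Choose points $z_0,\dots,z_N$ that maximize the absolute value of the interpolation determinant. By Cramer's rule, the basis of $W'$ defined by $\ell_i(z_j)=\delta_{ij}$ satisfies $|\ell_i|\le1$. Also $\sum_i\ell_i=1$.

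**Lemma B.3 (Exact rounding).** Let $\bar\rho$ be a finitely supported probability measure on the ball, with $n\bar\rho\ge(2N+1)\sum_i\delta_{z_i}$. Then some $\mu\in\mathcal P_n$, supported on at most $3N+2$ points of the ball, agrees with $\bar\rho$ on $W'$.

*Proof.* By Carathéodory's theorem, $n\bar\rho-(2N+1)\sum_i\delta_{z_i}$ agrees on $W'$ with a positive measure having at most $N+1$ atoms. Split that measure as $\rho_{\rm int}+\rho_{\rm frac}$, according to the integer and fractional parts of its weights. Put
$$b_i=2N+1+\int\ell_i\,d\rho_{\rm frac}\ \ge N.$$
The sum $\sum_{i=0}^Nb_i$ equals $n$ minus the mass of $\rho_{\rm int}$, so it is an integer.

For $s\in\mathbb R^N$ and $1\le i,j\le N$, define
$$x_j(s)=z_0+(s_j-\lfloor s_j\rfloor)(z_j-z_0),\qquad F_i(s)=\lfloor s_i\rfloor+\sum_{j=1}^N\ell_i(x_j(s)).$$
When $s_j$ increases through an integer, $x_j$ jumps from $z_j$ to $z_0$, and the floor term cancels the resulting jump. Thus $F$ is continuous, and $\|F(s)-s\|_\infty\le N+1$. Let $b=(b_1,\dots,b_N)$. Brouwer's theorem, applied to $s\mapsto b+s-F(s)$ on a cube around $b$, gives an $s$ with $F(s)=b$.

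The numbers $n_i=b_i-\sum_j\ell_i(x_j(s))$ are nonnegative. They are integers for $i\ge1$. So is $n_0$, because $\sum_{i=0}^Nn_i=\sum_{i=0}^Nb_i-N$. The measure
$$n\mu=\rho_{\rm int}+\sum_{j=1}^N\delta_{x_j(s)}+\sum_{i=0}^Nn_i\delta_{z_i}$$
integrates each $\ell_i$ as $n\bar\rho$ does. In particular it has mass $n$. ∎

### B.2 Accurate attention forces a small positive mass

**Proposition B.4.** Let $m$ be large and $\eta=m^{-3}e^{-2m\theta}$. Define $t_m>0$ by $\eta e^{t_m^2/2\sigma^2}=1$, and let
$$E=\{y\in\mathbb R:\ R_m<|y|\le t_m/(1-\tau^2)\}.$$
Let $\mu$ be a finitely supported probability measure on $\mathbb R$ such that $|\Lambda_\mu(t)-t^2/2|\le\eta e^{t^2/2\sigma^2}$ for all $t$. Then
$$\int_Ee^{y^2/2}d\mu\ge cm^{-2}\qquad\text{and}\qquad\mu(E)\le Cm^2e^{-R_m^2/2}.$$

*Proof.* Note that $t_m$ is of order $\sqrt m$.

**Step 1: Removing distant tokens.** We have $g_\mu/g_\gamma=\exp(\Lambda_\mu-t^2/2)$. Hence $|g_\mu-g_\gamma|\le2\eta$ on $[-t_m,t_m]$, and $g_\mu(\pm t_m)\le3\eta$.

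Let $\mu'$ be the restriction of $\mu$ to $|y|\le t_m/(1-\tau^2)$. By (1), $G_y$ is unimodal with its peak at $(1-\tau^2)y$. The inequality $G_y(t)\le G_y(t_m)+G_y(-t_m)$ therefore holds for removed tokens when $|t|\le t_m$, and for retained tokens when $|t|\ge t_m$.

Thus $g_\mu-g_{\mu'}\le6\eta$ inside $[-t_m,t_m]$. Outside this interval, $g_{\mu'}\le6\eta$ and $g_\gamma\le\eta$. Altogether,
$$\sup_{t\in\mathbb R}|g_{\mu'}(t)-g_\gamma(t)|\le8\eta .$$

**Step 2: Approximate moments.** Integrating (2) against $\psi_j(\kappa t)$ and using (H1) gives
$$|c_j(\mu')-c_j(\gamma)|\le C\sqrt{j+1}\,e^{j\theta}\eta.$$
For a polynomial $P$, put
$$I(P)=\sqrt\tau\int P(\sqrt\tau y)\,e^{(1-\tau)y^2/2}\,d\mu'(y).$$
With $\gamma$ in place of $\mu'$, this expression equals $\int Pd\gamma$. Expand $P(z)e^{-z^2/2}=\sum_{j\le\deg P}a_j\psi_j(z)$. Then $|a_j|\le C\int|P|d\gamma$ and $I(P)=\sqrt\tau\sum_ja_jc_j(\mu')$. Consequently,
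$$\Big|I(P)-\int Pd\gamma\Big|\le Cm^{-3/2}\int|P|\,d\gamma\qquad\text{if }\deg P\le2m+2.\tag{6}$$

**Step 3: The mass is positive.** Let $q$ be the multiple of $h_{m+1}(s)/(s-\xi_{m+1})$ with $\int q^2d\gamma=1$. Orthogonality gives $\int sq^2d\gamma=\xi_{m+1}$, so $\int s^2q^2d\gamma\ge\xi_{m+1}^2$.

Take $P=(s^2-\xi_m^2)q^2$. By (H3) and (H2), $\int Pd\gamma\ge3$ and $\int|P|d\gamma\le Cm$. Then (6) gives $I(P)\ge2$.

On the other hand, $P(\sqrt\tau y)\le0$ for $|y|\le R_m$, and (H1) gives $P(\sqrt\tau y)\le Cm^2e^{\tau y^2/2}$ on $E$. Hence $2\le Cm^2\int_Ee^{y^2/2}d\mu$.

**Step 4: The mass is small.** By (6), $I(S_m)\le2(m+1)$. By Lemma A.1, every $y\in E$ satisfies
$$S_m(\sqrt\tau y)\,e^{(1-\tau)y^2/2}\ge S_m(\xi_m)\,e^{(1-\tau)R_m^2/2}\ge\frac{e^{R_m^2/2}}{2m+2}.$$
Since $S_m\ge0$, the second claim follows. ∎

### B.3 Construction of an optimal context

**Proposition B.5.** There is a constant $C_0$ with the following property. For large $m$ and every $n\ge m^{C_0}e^{R_m^2/2}$, some $\mu\in\mathcal P_n$ on $\mathbb R^k$ satisfies
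$$\sup_t\big(|g_\mu-g_\gamma|+\|\nabla g_\mu-\nabla g_\gamma\|\big)\le m^Ce^{-2m\theta},\qquad\int e^{\|y\|^2/2}d\mu\le m^C.$$
It has $O(m^{k+1})$ distinct tokens, all with $\|y\|^2\le R_m^2+C$.

*Proof.* We may assume that $k$ is odd. Otherwise we construct $\mu$ in dimension $k+1$ and drop the last coordinate, which replaces $g_\mu(\cdot)$ with $g_\mu(\cdot,0)$. Put
$$D=2m-k+1,\qquad\xi^2=\xi_{m+1}^2+1,\qquad R=\xi/\sqrt\tau .$$
The integer $D$ is even. By (H3), $\xi^2\le2D$ and $R^2\le R_m^2+C$ for large $m$.

**Step 1: A positivity inequality.** We claim that every polynomial $P$ of degree at most $D$ that is nonnegative on $B_\xi$ satisfies
$$\max_{B_\xi}P\le m^Ce^{\xi^2/2}\int Pd\gamma.\tag{7}$$

Let $\bar P(s)$ be the average of $P(s\omega)$ over unit vectors $\omega$, and let $q=s^{k-1}\bar P$. Then $q$ is an even polynomial of degree at most $2m$, nonnegative on $[-\xi,\xi]$. In polar coordinates, $\int Pd\gamma=c\int q\,d\gamma$.

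Decompose $q$ as in (H4). By (H2), $\int q\,d\gamma\ge\int(q_1^2+q_2^2)\,d\gamma$. By (H1), it follows that $q\le(m+1)\xi^2e^{\xi^2/2}\int q\,d\gamma$ on $[-\xi,\xi]$. If a polynomial vanishes at $0$, its quotient by $s$ is bounded by the maximum of its derivative. Applying Markov's inequality $k-1$ times therefore bounds $\bar P$ by the right side of (7).

Finally, the polynomials of degree at most $D$ on a sphere form an orthogonally invariant space of dimension $N_0\le Cm^k$. For the uniform probability measure, its reproducing kernel equals $N_0$ on the diagonal. Thus $\|P\|_\infty^2\le N_0\|P\|_2^2\le N_0\|P\|_\infty\|P\|_1$ on each sphere. This gives $P(z)\le N_0\bar P(\|z\|)$ on $B_\xi$ and proves (7).

**Step 2: Equal weights.** Let $W$ be the space of functions $P(\sqrt\tau y)e^{(1-\tau)\|y\|^2/2}$ with $\deg P\le D$. By (7), every $\phi\in W$ that is nonnegative on $B_R$ satisfies
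$$\max_{B_R}\phi\le\Gamma\int\phi\,d\gamma,\qquad\Gamma=m^Ce^{R^2/2}.$$
Let $z_0,\dots,z_N\in B_R$ be the points of Lemma B.3 for $W'=W+\mathbb R1$, so that $N\le Cm^k$. Put $a=1/((N+1)\Gamma)$. The functional
$$\phi\mapsto\int\phi\,d\gamma-a\sum_i\phi(z_i)$$
is nonnegative on every $\phi\in W$ that is nonnegative on $B_R$.

Since $W$ contains a strictly positive function, the cone generated by evaluations at points of $B_R$ is closed. By separation, the functional belongs to this cone. Hence some finitely supported measure $\rho\ge a\sum_i\delta_{z_i}$ on $B_R$ agrees with $\gamma$ on $W$.

The mass of $\rho$ is at most $\int e^{(1-\tau)\|y\|^2/2}d\rho=\tau^{-k/2}$. Its normalization $\bar\rho=\lambda\rho$ thus has $\lambda\ge\tau^{k/2}$. For $C_0$ large enough, Lemma B.3 applies. It gives $\mu\in\mathcal P_n$, supported on $O(m^k)$ points of $B_R$, such that $\mu/\lambda$ agrees with $\gamma$ on $W$.

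**Step 3: The remainder.** The function $P(z)=S_{D/2}(\|z\|)$ is a polynomial of degree $D$. By Lemma A.1, it is at least $e^{\|z\|^2/2}/(D+2)$ on $B_\xi$. Polar coordinates and (H2) give $\int Pd\gamma\le m^C$. Testing against the corresponding element of $W$ yields
$$\lambda^{-1}\int e^{\|y\|^2/2}d\mu\le m^C.$$

Thus $|c_j(\mu)|/\lambda\le m^C$ for all $j$. Also $|c_j(\gamma)|\le C(1+|j|)^{k/2}$ by (H1), and $c_j(\mu)/\lambda=c_j(\gamma)$ for $|j|\le D$. By (2) and (H1), the function $g_\mu/\lambda-g_\gamma$ and its gradient are bounded by
$$m^C\sum_{|j|>D}(1+|j|)^Ce^{-|j|\theta}\le m^Ce^{-2m\theta}.$$
At $t=0$ this gives $|1/\lambda-1|\le m^Ce^{-2m\theta}$. Since $g_\gamma$ and $\nabla g_\gamma$ are bounded, we may replace $\lambda$ with $1$ in both estimates. ∎

### B.4 Proof of Theorem 4.1

By (H3), if $R_m^2/2=\ln n+O(\ln\ln n)$, then
$$2m=\tau\ln n+\mathfrak a\,(4\tau\ln n)^{1/3}+O(\ln\ln n).$$
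For such $m$, the quantity $e^{-2m\theta}$ equals the claimed rate up to powers of $\ln n$.

**Upper bound.** Take the largest $m$ with $m^{C_0}e^{R_m^2/2}\le n$, and place the context of Proposition B.5 in $\mathcal K$. Since $M_\mu-M_\gamma=e^{\|t\|^2/(2(1-\tau^2))}(g_\mu-g_\gamma)$, we have
$$\Delta(t)\le(1+\|t\|)\,m^Ce^{-2m\theta}\,e^{\|t\|^2/2\sigma^2}\qquad\text{on }\mathcal K.$$
Lemma B.1 gives $\mathcal E_p(\mu)+\mathcal D_p(\mu)\lesssim e^{-2m\theta}$.

**Lower bound.** Take the smallest $m$ with $R_m^2/2\ge\ln n+3\ln\ln n$. Suppose that some $\mu\in\mathcal P_n$ has $\mathcal D_p(\mu)\le(\ln n)^{-C_1}e^{-2m\theta}$, with $C_1$ a large constant. Replace each token with its key.

Apply Lemma B.2(b) with $F(t)=\|\nabla\Lambda_\mu(t)-t\|^p$, and then part (a) with $\phi(s)=\Lambda_{\mu_{t'}}(s)-s^2/2$. The measure $\mu_{t'}$ then satisfies the hypothesis of Proposition B.4, so
$$0<\mu_{t'}(E)\le\frac C{n\ln n}.$$
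But every atom of $\mu_{t'}$ has mass at least $c/n$. This is a contradiction for large $n$. ∎

### B.5 Proof of Theorem 4.4

Let $\mu$ be the empirical measure of the keys. Let $w_j(t)$ be the softmax weights, and put $\zeta(t)=(\sum_jw_j(t)^2)^{1/2}$. Given $T$, the error has the law of
$$V(\nabla\Lambda_\mu(T)-T)+\zeta(T)VZ_1.$$
By Jensen's inequality and the symmetry of $Z_1$, the $L^p$ norm of this sum dominates that of each term. The assumptions on $V$ thus show that $\mathcal R_p$ equals $\mathcal D_p(\mu)+\|\zeta(T)\|_{L^p}$ up to constant factors.

Put $v=1/(2\beta_\star+(1-2\tau^2)_+)$. Since $\beta_\star>\tau^2$, we have $v<1$. Also
$$\beta_{\rm key}=v\beta_\star=\tfrac12-v(\tfrac12-\tau^2)_+.\tag{8}$$
Choose $m$ with $R_m^2/2=v\ln n+O(1)$. Then $e^{-2m\theta}=n^{-\beta_{\rm key}+o(1)}$.

**Upper bound.** Take the keys of Proposition B.5, and let $\eta_1=m^Ce^{-2m\theta}$ be its error bound. As in B.4, $\mathcal D_p\lesssim\eta_1$.

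We have $w_j=G_{y_j}/(ng_\mu)$. Where $g_\gamma(t)\ge2\eta_1$, we have $g_\mu\ge g_\gamma/2$, and (1) gives
$$\zeta(t)^2\le\frac4n\,e^{\|t\|^2/\sigma^2}\int e^{(1-\tau^2)\|y\|^2}d\mu\le\eta_2^2\,e^{\|t\|^2/\sigma^2},\qquad\eta_2=\frac{m^C}{\sqrt n}\,e^{(1/2-\tau^2)_+R_m^2/2}.$$
Elsewhere, $\zeta\le1\le2\eta_1e^{\|t\|^2/2\sigma^2}$. By (3) and (8), $\|\zeta(T)\|_{L^p}\lesssim\eta_1+\eta_2=n^{-\beta_{\rm key}+o(1)}$.

**Lower bound.** The inequality $\zeta\ge n^{-1/2}$ settles the case $\tau^2\ge1/2$. Let $\tau^2<1/2$, and suppose that $\mathcal R_p\le n^{-\beta_{\rm key}-\epsilon}$ for a fixed $\epsilon>0$ and a large $n$.

Apply Lemma B.2 with $F=\|\nabla\Lambda_\mu-t\|^p+\zeta^p$. We obtain $t'$ such that $\mu_{t'}$ satisfies the hypothesis of Proposition B.4 and
$$\|\zeta(T_1,t')\|_{L^p}\lesssim n^{-\beta_{\rm key}-\epsilon}.\tag{9}$$

Cut $E$ into $O(m)$ intervals of length at most $m^{-1/2}$. On each of them, $y^2$ varies by $O(1)$. By Proposition B.4, one such interval $J$ and a point $y_0\in J$ satisfy $\mu_{t'}(J)\ge cm^{-3}e^{-y_0^2/2}$.

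Let $s$ range over a unit interval in $[-t_m,t_m]$ containing $(1-\tau^2)y_0$. There $g_{\mu_{t'}}(s)\le3e^{-s^2/2\sigma^2}$, and (1) gives $G_y(s)\ge ce^{(1-\tau^2)y_0^2/2}$ for $y\in J$. Since $w_j(s,t')=\omega_jG_{y_{j1}}(s)/g_{\mu_{t'}}(s)$ and $\omega_j\ge c/n$,
$$\zeta(s,t')^2\ge\frac cn\,\mu_{t'}(J)\,e^{(1-\tau^2)y_0^2}\,e^{s^2/\sigma^2}\ge\frac c{nm^3}\,e^{(1/2-\tau^2)R_m^2}\,e^{s^2/\sigma^2}.$$
Raise this to the power $p/2$ and integrate over the unit interval. The last factor cancels the density of $T_1$. By (8), we get $\|\zeta(T_1,t')\|_{L^p}\gtrsim n^{-\beta_{\rm key}}$, which contradicts (9).

**Size of the gain.** Let $x=\tau^2<1/2$ and $b=\beta_\star-x=\sum_{j\ge2}x^j/(2j-1)$. Then $\beta_{\rm key}=(x+b)/(1+2b)$, which lies strictly between $x$ and $1/2$. The inequality $\beta_{\rm key}<1.05x$ is equivalent to $b/x-2.1b<0.05$. Comparing power series coefficients gives
$$b/x-2.1b\le x/3-x^2/2-x^3/4<0.049.\qquad∎$$

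### B.6 Proof of Theorem 5.1

Let $R=\sqrt{2\ln n}$. We have
$$\beta_{\rm sub}=\min_{s\ge0}\big[(1-2s)_++s^2/\sigma^2\big],\tag{10}$$
and the minimum is attained at $s_0=\min\{\sigma^2,1/2\}$.

**Upper bound.** We modify $\nu$ three times. Each step changes $M(t)$ and $\nabla M(t)$ by $\lesssim e^{R\|t\|}/n$ for $\|t\|\le R/2$.

1. Move the mass outside $B_R$ to the origin. With $\delta=R^{-2}$, the function $r\mapsto(1+r)e^{\|t\|r-(1-\delta)r^2/2}$ decreases on $[R,\infty)$ for large $n$. So (4) gives $\int_{\|y\|>R}(1+\|y\|)e^{\|t\|\|y\|}d\nu\lesssim e^{R\|t\|}/n$.
2. By Carathéodory's theorem, pass to a probability measure with $O((\ln n)^d)$ atoms in $B_R$ and the same moments up to degree $D=\lceil8\ln n\rceil$. Since $|\langle t,y\rangle|\le\ln n$, the Taylor remainders are at most $(1+R)\sum_{j\ge D}(e/8)^j\lesssim1/n$.
3. Round each weight up or down to a multiple of $1/n$, keeping total mass one.

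The result is some $\mu\in\mathcal P_n$ supported in $B_R$. Since $M_\nu\ge1$, and since $e^{R\|t\|}\ge n$ for $\|t\|\ge R/2$, every $t$ satisfies
$$\min\{1,\Delta(t)\}\lesssim\min\{1,e^{R\|t\|}/n\}\le n^{-\beta_{\rm sub}}e^{\|t\|^2/2\sigma^2}.$$
The last inequality is (10) with $s=\|t\|/R$. Lemma B.1 concludes.

**Lower bound.** Take $Ax=(Hx_2,0,\dots,0)$ and $\nu=\nu_1\otimes\gamma$, where
$$\nu_1=\big(1-\tfrac1n\big)\delta_0+\tfrac1{2n}(\delta_R+\delta_{-R}).$$
This law is sub-Gaussian. Indeed, $\nu_1$ is symmetric, and its even moments satisfy $R^{2j}e^{-R^2/2}\le(2j/e)^j\le(2j-1)!!$. The second inequality follows from $\ln(2i-1)\ge\frac12\int_{2i-2}^{2i}\ln x\,dx$.

Suppose that $\mu\in\mathcal P_n$ has $\mathcal D_p(\mu)\le R^{-6}n^{-\beta_{\rm sub}}$, and let $\mu_1$ be its first marginal. Put $t_0=s_0R$. By Lemma B.2(a) and (10),
$$|\Lambda_{\mu_1}-\Lambda_{\nu_1}|\le CR^{-6}e^{t_0R}/n\le1\qquad\text{on }[0,t_0].$$
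Since $M_{\nu_1}\le2$ on this interval, we also have $|M_{\mu_1}-M_{\nu_1}|\le CR^{-6}e^{t_0R}/n$ there.

Put $t_1=t_0-4/R$ and $z=e^{y/R}$, and define
$$\phi(y)=n\,e^{t_1(y-R)}(z-1)^2\ \ge0.$$
Both $\phi$ and $(z-e)^2\phi$ are combinations of at most five exponentials $e^{ty}$, with $t\in[t_1,t_0]$ and coefficients $O(ne^{-t_0R})$. Their integrals under $\mu_1$ and $\nu_1$ therefore differ by $O(R^{-6})$.

Under $\nu_1$, the origin contributes nothing and the atom at $-R$ contributes $O(n^{-4s_0})$. Hence
$$\int\phi\,d\mu_1=\frac{(e-1)^2}2+O(R^{-6}),\qquad\int(z-e)^2\phi\,d\mu_1=O(R^{-6}).$$
Some token must then have $|z-e|=O(R^{-3})$, that is, $|y-R|=O(R^{-2})$. This token alone contributes $\phi(y)/n=(e-1)^2+o(1)$ to the first integral. This is a contradiction for large $n$. ∎

## C. Additional proofs

### C.1 Proof of Proposition 3.3

For $q\in(1,2]$, let $\Phi(t)=e^{-q\|t\|^2/2}(M_{\nu_n}-M_\nu)(t)$. For $Y\sim\nu$ and $|\alpha|\le d+1$,
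$$\big\|\partial_t^\alpha e^{\langle t,Y\rangle-q\|t\|^2/2}\big\|_{L^q}\le C(1+\|t\|)^{|\alpha|}.$$
This follows from the sub-Gaussian inequality and the bound $|Y_i|^l\le l!\,u^{-l}(e^{uY_i}+e^{-uY_i})$ with $u=1/(1+\|t\|)$.

Independent centered variables satisfy $\mathbb E|\sum_iU_i|^q\le2\sum_i\mathbb E|U_i|^q$ (von Bahr and Esseen, 1965). Hence $\mathbb E|\partial^\alpha\Phi(t)|\le Cn^{1/q-1}(1+\|t\|)^{|\alpha|}$.

Apply the embedding $W^{d,1}\subset L^\infty$ on unit cubes, followed by Markov's inequality. With probability at least $1-\delta/2$, we get $|\Phi|+\|\nabla\Phi\|\lesssim n^{1/q-1}$ on $B_{\ln n}$. By (4), all tokens lie in $B_{\ln n}$ with probability tending to one.

If $\nu=\gamma$, take $q=\min\{2,1+\sigma^{-2}\}$. Then $\Delta(t)\lesssim n^{-\min\{1/2,\tau^2\}}e^{\|t\|^2/2\sigma^2}$ on $B_{\ln n}$.

In general, take $q=2$, so that $\Delta(t)\lesssim n^{-1/2}e^{\|t\|^2}$ on $B_{\ln n}$. Then use $\min\{1,z\}\le z^a$ with $a=\min\{1,1/(2\sigma^2)\}$.

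In both cases, the hypothesis of Lemma B.1 holds on $B_{\ln n}$ with $\eta\approx n^{-\beta}$. It holds trivially outside this ball, and the lemma concludes. ∎

### C.2 Proof of Corollary 5.2

Both lower bounds were proved for $\mathcal D_1$. In both cases, $T$ is a fixed nondegenerate Gaussian on $\mathcal K$, and $f_\nu$ is $O(\ln n)$-Lipschitz. Let $w=\mathcal W(\mu)$. We may assume $w\le1/\ln n$, since otherwise there is nothing to prove.

Test functions of $x$ alone show that the 1-Wasserstein distance between $\mu$ and $\nu$ is at most $w$. The test function $\|z-f_\nu(x)\|$ gives
$$\int\|f_\mu-f_\nu\|\,d\mu\le Cw\ln n.$$

Apply (5) to each key $y_j$ at $t=Ax$, and integrate against $\mu$. The left side is $C\|y_j\|$-Lipschitz in $x$, so its integral is at least $(c-Cw)\|y_j\|$. Hence all keys have norm $O(\ln n)$.

On $\mathcal K$, the Hessian of $\Lambda_\mu$ is a covariance matrix of keys, so it has norm $O((\ln n)^2)$. The integrand of $\mathcal D_1$ is therefore $O((\ln n)^2)$-Lipschitz. Its integral under $\mu$ is at most $Cw\ln n$, because $V$ is injective. Passing from $\mu$ to $\nu$ gives $\mathcal D_1(\mu)\le Cw(\ln n)^2$. ∎
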